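\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,comma]{natbib}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem*{rem}{Remark}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\Q{{\mathbb Q}}
\def\A{{\mathcal A}}
\def\M{{\mathcal M}}
\def\one{{\bf 1}}
\DeclareMathOperator{\cut}{cut}

\begin{document}

\title{Identifying generic Ising models on expanders and highly connected graphs from logarithmically many sites}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an Ising model on an unknown graph with $N$ sites, of which only a set $F$ is observed. For two classes of graphs and almost every choice of the weights, we prove that logarithmically many observed sites, placed anywhere, suffice to identify the interacting pairs in $F$. On strong spectral expanders of sufficiently large degree, which may be constant, $100\log_2N$ sites are enough. On graphs with edge set $E$ and connectivity at least $C\log^4N$, the critical number of sites is $\log_2|E|+O(1)$. If moreover the girth is at least five, or a generic external field is present, then $O(\log N)$ sites determine the whole unobserved graph and its weights, up to relabelling and spin flips, among all models with no more sites and edges. We give no explicit bound on the sample size.
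\end{abstract}

\section{Introduction}

In this article we ask how many sites of an Ising model must be observed in order to identify its interacting pairs. The sample consists of independent realizations seen on a fixed finite set $F$. The interaction graph and the number of unobserved sites are unknown. Our main result is that, on well connected graphs with generic weights, the size of $F$ need only be logarithmic in the size of the graph.

The question matters in neuroscience, where Ising models are fitted to a few recorded neurons of a large network \citep{Sch}. It was studied by \citet{GOT}, who bounded the probability of misidentifying the interacting pairs in $F$ under Dobrushin's condition. They treat the unobserved sites as a perturbation. As a result, their bound contains a term which grows with the sample size whenever some interaction has been truncated.

We model the unobserved sites instead. Our estimator looks for a graph with the fewest edges, on any number of additional sites, which reproduces the empirical law on $F$. For almost every choice of the weights, it finds the interacting pairs in $F$ in two situations (Theorem \ref{teo:main}). In the first, the graph is a strong spectral expander of large enough degree on $N$ sites, and $|F|\ge100\log_2N$. In the second, the graph has connectivity at least $C\log^4N$ and edge set $E$, and $|F|\ge\log_2|E|+9$. In this second class the task is impossible when $|F|\le\log_2|E|$ (Theorem \ref{teo:converse}).

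A logarithmic number of sites determines much more. If the girth is at least five, or if there is a generic external field, it determines the entire model among all those with no more sites and edges (Theorem \ref{teo:whole}). On an expander of constant degree, the observed sites have only $O(\log N)$ neighbors, and most of the sites being identified lie at distance of order $\log N$ from $F$.

The proofs have two ingredients, one for each class of graphs (Theorems \ref{teo:exp} and \ref{teo:conn}). Both say that products of few spins remain linearly independent after conditioning on the spins in $F$. This needs to be checked for only one potential. On expanders we use imaginary weights, which turn it into a question about the Laplacian modulo two. On highly connected graphs we use a low temperature expansion along disjoint connected dominating sets.

We make no assumption on the temperature, the signs of the weights, or the position of $F$. On the other hand, our results concern identifiability and consistency. The threshold of the estimator must lie below a constant that we do not estimate, and the estimator is not computationally efficient.

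We end with some comments on earlier work. Fully observed models can be learned efficiently \citep{Bre,KM}. For partial observation, \citet{Atc} needs the influence of the missing sites to be small, and \citet{LC} let the observed set grow. \citet{BMS} recover hidden sites that are far from each other. \citet{AV} recover locally tree-like graphs under correlation decay, when each hidden site is close to observed ones. The closest results we know are those of \citet{CMS} and \citet{MM}, who show that restricted Boltzmann machines have the expected dimension. There, logarithmically many observed sites determine generic weights up to finitely many choices, but the graph is known and every hidden site interacts with every observed one. We know of no earlier result of this kind for an unknown graph or for bounded degree.

Several ideas are borrowed. Bounding the rank of a Jacobian in a limit of large parameters is the method of \citet{Dra} and \citet{CMS}. The computation with imaginary weights is a version of the one behind the graph codes of \citet{SW}. The use of stars in the proof of Theorem \ref{teo:whole}(i) is close to the minimal support arguments for stabilizer states \citep{SR}. In rigidity theory, \citet{GTT} recover a graph from one generic point of a variety through Whitney's theorem, and \citet{KLM} use disjoint connected dominating sets.

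Section \ref{sec:results} contains the definitions and the statements. Section \ref{sec:proof} contains the proofs.

\section{Notation, definitions, and main results}\label{sec:results}

We write $\log$ for the logarithm in base two. Let $S$ be a countable set of sites. For $x\in\{-1,1\}^S$ and a finite set $A\subset S$, let $x(A)$ be the restriction of $x$ to $A$, and let $x_A=\prod_{a\in A}x_a$.

\begin{defin}
A pairwise potential is a symmetric function $J:S\times S\to\R$ which vanishes on the diagonal and satisfies $\sup_a\sum_b|J(a,b)|<\infty$. An Ising model with potential $J$ is a random configuration $X$ such that
\[
\E[X_a\mid X(S\setminus\{a\})]=\tanh\Big(\sum_bJ(a,b)X_b\Big)\qquad\text{for all }a\in S.
\]
The interaction neighborhood of $i$ is $\mathcal G(i)=\{j:J(i,j)\ne0\}$.
\end{defin}

Throughout, $G=(\Lambda,E)$ is a finite simple graph with $N\ge2$ sites, and $F\subset\Lambda$ is the observed set. A potential on $G$ is a vector $J\in\R^E$, extended by zero to the other pairs. Its Ising model on $\Lambda$ has law $\P_J(x)\propto e^{H_J(x)}$, where $H_J(x)=\sum_{e\in E}J_ex_e$.

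\begin{defin}
A potential $J$ on $G$ is generic if the numbers $\exp(J_e)$, $e\in E$, are algebraically independent over $\Q$.
\end{defin}

Lebesgue almost every potential on $G$ is generic.

To allow an external field, let $G^+$ be obtained by joining a new site $o$ to every site of $G$, and put $F^+=F\cup\{o\}$. The model on $G$ with field $(h_a)$ is the model on $G^+$ with $J(o,a)=h_a$, conditioned on $X_o=1$. By symmetry, its law on $F$ carries the same information as the law of $X(F^+)$.

In the next definition, $\Delta_0$ and $C_0$ are sufficiently large absolute constants.

\begin{defin}
The graph $G$ is an expander if it is $\Delta$-regular with $\Delta\ge\Delta_0$, and all eigenvalues of its adjacency matrix except the largest have absolute value at most $\Delta/\log\Delta$. It is highly connected if its vertex connectivity is at least $C_0\log^4N$.
\end{defin}

For fixed $\Delta\ge\Delta_0$, a random $\Delta$-regular graph is an expander with probability tending to one \citep{Fri}. The large non-bipartite graphs of \citet{LPS} with degree at least $\Delta_0$ are expanders of girth at least five.

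Let $\hat p_n$ be the empirical law of $n$ independent copies of $X(F)$. For a finite graph $G'$ whose set of sites contains $F$, let $\M(G')$ be the set of laws on $\{-1,1\}^F$ given by the potentials on $G'$.

\begin{defin}
Let $\epsilon>0$. A graph $G'$ fits the sample if $\|q-\hat p_n\|_\infty\le\epsilon$ for some $q\in\M(G')$. Among the graphs which fit, keep those with the fewest edges, and let $\hat G_n$ be one of these with the most edges inside $F$. For $i\in F$, the estimator $\hat V_n(i)$ is the set of sites of $F$ adjacent to $i$ in $\hat G_n$. It is empty if no graph fits.
\end{defin}

Our main result is the following.

\begin{theo}\label{teo:main}
Assume that $G$ is an expander and $|F|\ge100\log N$, or that $G$ is highly connected and $|F|\ge\log|E|+9$. For every generic potential $J$ on $G$ there is $\epsilon_0=\epsilon_0(J,F)>0$ such that, for $0<\epsilon\le\epsilon_0$ and all $n$,
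\begin{equation}\label{eq:main}
\P\left(\hat V_n(i)\ne\mathcal G(i)\cap F\text{ for some }i\in F\right)\le2^{|F|+1}e^{-n\epsilon^2/2}.
\end{equation}
The same bound holds for every Ising model on a countable set $S\supset\Lambda$ whose potential equals $J$ on $\Lambda\times\Lambda$ and satisfies $\sum_{a\in\Lambda,\,b\notin\Lambda}|J(a,b)|\le\epsilon/4$.
\end{theo}

We turn to the unobserved sites. Two potentials $J$ and $J'$ are \emph{equivalent} if $J'(a,b)=\sigma_a\sigma_bJ(\psi(a),\psi(b))$, where $\psi$ is a bijection between the sets of sites which fixes each observed site, and the signs $\sigma_a$ equal $1$ on the observed sites. Equivalent potentials cannot be distinguished.

\begin{theo}\label{teo:whole}
Assume that $G$ is an expander and $|F|\ge100\log N$, or that $G$ is highly connected and $|F|\ge2\log|E|+13$. Let $G'=(\Lambda',E')$ be any graph with $F\subset\Lambda'$, $|\Lambda'|\le N$ and $|E'|\le|E|$. Then $J$ and $J'$ are equivalent in each of the following cases.
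\begin{enumerate}
\item[(i)] The girth of $G$ is at least five, $J$ is generic on $G$, and $J'$ is any potential on $G'$ giving the same law on $F$.
\item[(ii)] $J$ is generic on $G^+$, and $J'$ is any potential on $(G')^+$ giving the same law on $F^+$.
\end{enumerate}
\end{theo}

The order $\log N$ is optimal in Theorem \ref{teo:whole}, since the observed law has fewer than $2^{|F|}$ free parameters.

To state the two ingredients we need one more definition.

\begin{defin}
A family $\A$ of subsets of $\Lambda$ is visible from $F$ if, for every generic $J$ on $G$, the functions $y\mapsto\E_J[X_A\mid X(F)=y]$, $A\in\A$, are linearly independent.
\end{defin}

\begin{prop}\label{prop:one}
Let $W\subset F$. If, for one vector $J\in\mathbb C^E$, the functions
\begin{equation}\label{eq:sums}
Z_A(y)=\sum_{x:\,x(W)=y}x_A\,e^{H_J(x)},\qquad A\in\A,
\end{equation}
are linearly independent, then $\A$ is visible from $F$.
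\end{prop}

\begin{theo}\label{teo:exp}
If $G$ is an expander and $|F|\ge100\log N$, then the family of all sets of at most four sites is visible from $F$. The same conclusion holds in $G^+$, from $F^+$.
\end{theo}

\begin{theo}\label{teo:conn}
Let $G$ be highly connected and $d\in\{2,4\}$. Every family $\A$ of at most $2^{|F|-3d-1}$ sets, each of even size at most $d$, is visible from $F$. The same conclusion holds in $G^+$, from $F^+$.
\end{theo}

The last theorem shows that, on highly connected graphs, Theorem \ref{teo:main} is sharp up to nine sites. Its first part applies to infinite systems as well.

\begin{theo}\label{teo:converse}
Let $G$ be highly connected and $|F|\le\log|E|$.
\begin{enumerate}
\item[(i)] Take an Ising model on a countable set $S\supset\Lambda$ whose law is invariant under $x\mapsto-x$. Add $\theta\in\R^E$ to its potential, by reweighting its law with $e^{H_\theta}$. For almost every $\theta$, any small enough change of the weights of the pairs inside $F$ can be compensated on the other edges of $G$, so that the law of $X(F)$ is unchanged.
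\item[(ii)] Let $i,j\in F$ be distinct and not adjacent. No test of $J(i,j)=0$ based on independent copies of $X(F)$ is consistent both for almost every potential on $G$ and for almost every potential on $G$ with the edge $\{i,j\}$ added. This remains true under the restriction $\sup_a\sum_b|J(a,b)|<r$, for any $r>0$.
\end{enumerate}
\end{theo}

\begin{rem}
Some restriction on the competing models is necessary. An edge of weight $J_e$ can be replaced by a path through a new hidden site, with weights satisfying $\tanh J_1\tanh J_2=\tanh J_e$, and the observed law does not change. Our hypotheses do not cover lattices with interactions of fixed range. We do not know whether the factor $2$ in Theorem \ref{teo:whole} is needed.
\end{rem}

\section{Proof of the results}\label{sec:proof}

Since $\Delta_0$ and $C_0$ are large, $N$ is large. In both classes $G$ is $4$-connected. For expanders this holds because the connectivity of a non-complete graph is at least its second Laplacian eigenvalue \citep{Fie}.

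For a set $U$ of sites, $\cut(U)$ is the set of edges with exactly one end in $U$. For a set $\eta$ of edges, $\partial\eta$ is the set of sites of odd degree in $\eta$. We call $\eta$ Eulerian if $\partial\eta=\emptyset$. We use two standard facts.

\medskip\noindent{\bf Jacobian criterion.} Consider rational functions over $\Q$ of the variables $\exp(J_e)$. At a generic $J$, the transcendence degree of their values over $\Q$ equals the rank of their Jacobian matrix.

\medskip\noindent{\bf Support bound.} A nonzero function on $\{-1,1\}^m$ given by a polynomial of degree at most $d$ is nonzero at $2^{m-d}$ points or more.

\section*{Proof of Proposition \ref{prop:one}}

The minors of order $|\A|$ of the matrix $(Z_A(y))$ are Laurent polynomials in the variables $\exp(J_e)$, with integer coefficients. One of them is not the zero polynomial, so it does not vanish at any generic $J$. Hence $\A$ is visible from $W$. Finally, $\E[P(X)\mid X(F)]=0$ implies $\E[P(X)\mid X(W)]=0$ for any function $P$. \qed

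\section*{Proof of Theorem \ref{teo:main}}

Let $p$ be the law of $X(F)$ under $\P_J$. Let $G'$ be a graph with edge set $E'$, and let $I$ be the set of its edges inside $F$. We claim that
\begin{equation}\label{eq:claim}
|E'|\le|E|\ \text{ and }\ p\in\overline{\M(G')}\quad\Longrightarrow\quad|E'|=|E|\ \text{ and }\ I\subset E.
\end{equation}

For a positive law $q$ and a nonempty set $B\subset F$, put $\xi_B(q)=\prod_yq(y)^{y_B}$. Let $t$ be the transcendence degree of the numbers $\xi_B(p)$ with $B\notin I$.

The number $\ln\xi_B(q)$ is a Fourier coefficient of $\ln q$. On $\M(G')$, for $B\notin I$, it depends neither on the normalizing constant nor on the weights in $I$. So these $\xi_B$ are rational functions over $\Q$ of $|E'|-|I|$ variables. Any $|E'|-|I|+1$ of them satisfy a nonzero polynomial relation over $\Q$, which holds at $p$ by continuity. Therefore $t\le|E'|-|I|$.

On the other hand, in the model on $G$,
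\[
\frac{\partial\ln\xi_B}{\partial J_e}=\sum_yy_B\,\E_J[X_e\mid X(F)=y].
\]
Consider this matrix with rows $B\notin I$ and columns $e\in E\setminus I$. If $c$ is in its kernel, then $\sum_ec_e\E_J[X_e\mid X(F)=y]$ is a linear combination of $1$ and the $y_B$, $B\in I$. The family $\{\emptyset\}\cup E\cup I$ has at most $4|E|$ members, so it is visible by Theorem \ref{teo:exp} or by Theorem \ref{teo:conn} with $d=2$. Hence $c=0$, and the Jacobian criterion gives $t\ge|E\setminus I|$. The two bounds give $|E\cup I|\le|E'|\le|E|$, which proves (\ref{eq:claim}).

Isolated hidden sites do not affect $\M(G')$, so there are finitely many sets $\M(G')$ with $|E'|\le|E|$. Choose $\epsilon_0\le1$ such that each of them which comes within distance $2\epsilon_0$ of $p$ has $p$ in its closure.

Suppose that $\|\hat p_n-p\|_\infty\le\epsilon$. Then $G$ fits the sample, and (\ref{eq:claim}) applies to $\hat G_n$. Thus $\hat G_n$ has $|E|$ edges, and its edges inside $F$ belong to $E$. By the rule for breaking ties, it has at least as many edges inside $F$ as $G$. The two graphs therefore agree inside $F$.

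It remains to bound the probability that $\|\hat p_n-p\|_\infty>\epsilon$. Let $\tau=\sum_{a\in\Lambda,b\notin\Lambda}|J(a,b)|\le\epsilon/4$, with $\tau=0$ if $S=\Lambda$. Given the spins outside $\Lambda$, the law of $X(\Lambda)$ has density between $e^{-2\tau}$ and $e^{2\tau}$ with respect to $\P_J$. Since $p\le1/2$ by symmetry, the law of $X(F)$ is within $(e^{2\tau}-1)/2\le\epsilon/2$ of $p$. Hoeffding's inequality with deviation $\epsilon/2$, summed over the $2^{|F|}$ configurations, gives (\ref{eq:main}). \qed

\section*{Proof of Theorem \ref{teo:whole}}

\noindent{\bf A step common to both cases.} In case (ii), the letters $E$, $E'$ and $F$ refer in this step to $G^+$, $(G')^+$ and $F^+$. Let $T$ be the span of $1$ and the $x_e$, $e\in E$, and define $T'$ from $E'$ in the same way. Let $T^2$ be the span of the products of two elements of $T$. It is spanned by monomials of even degree at most four, whose number is at most the square of the number of edges of $G$. By Theorem \ref{teo:exp} or \ref{teo:conn}, conditional expectation given $X(F)$ is injective on $T^2$ at $J$. By continuity it is injective near $J$.

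Let $p$ be the common observed law. Injectivity on $T$ shows that the map from potentials to observed laws has rank $|E|$ at $J$, so $p$ has transcendence degree $|E|$. Its coordinates are also rational functions of the numbers $\exp(J'_e)$. Hence $|E'|=|E|$, the potential $J'$ is generic, and the second map has rank $|E|$ at $J'$.

Every polynomial over $\Q$ which vanishes at $p$ vanishes on the images of both maps. These polynomials define a variety of dimension $|E|$, of which $p$ is a generic point, and hence a smooth point. Both maps are thus analytic charts of its real points near $p$. We obtain an analytic diffeomorphism $\phi$ from an open box around $J'$ to a neighborhood of $J$, with $\phi(J')=J$, such that $\theta$ and $\phi(\theta)$ give the same observed law.

Put $\rho(\theta,x)=\P_{\phi(\theta)}(x)\sum_{x'}e^{H_\theta(x')}$, where $x'$ runs over the configurations of the second model. Then $\ln\rho(\theta,\cdot)\in T$, and
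\begin{equation}\label{eq:marg}
\sum_{x:\,x(F)=y}\rho(\theta,x)=\sum_{x':\,x'(F)=y}e^{H_\theta(x')}.
\end{equation}
Let $\mathcal D$ be a differential operator in $\theta$, with constant coefficients and order at most two, which annihilates every $e^{H_\theta(x')}$. The function $\mathcal D\rho/\rho$ belongs to $T^2$. By (\ref{eq:marg}), its conditional expectation under $\P_{\phi(\theta)}$ is zero. If the box is small enough, it follows that
\begin{equation}\label{eq:pde}
\mathcal D\rho(\theta,x)=0\qquad\text{for every }x.
\end{equation}
In particular, $\partial^2\rho/\partial\theta_e^2=\rho$ for all $e\in E'$.

\medskip\noindent{\bf Case (i).} We use two theorems of \citet{W1,W2}. Suppose that the edge sets of two graphs without isolated sites are identified. If the cuts of one are the Eulerian sets of the other, both graphs are planar. If they have the same Eulerian sets and one is $3$-connected, the identification comes from an isomorphism.

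Discard the isolated hidden sites of $G'$. We will see that $N$ sites remain, so in fact there were none.

By (\ref{eq:pde}), the function $\partial\ln\rho/\partial\theta_e$ and its square both belong to $T$. As the girth is at least five, the products of two different edges of $G$ are distinct monomials outside $T$. So this function involves at most one edge of $G$. The invertible Jacobian matrix of $\phi$ therefore has exactly one nonzero entry in each row and column. This identifies $E'$ with $E$, in such a way that $\phi(\theta)_e$ depends only on $\theta_e$.

Put $s_e=\tanh\theta_e$ and $t_e=\tanh\phi(\theta)_e$. For some positive function $\lambda$,
\[
\frac{\rho(\theta,x)}{\prod_e\cosh\theta_e}=\lambda(s)\prod_e(1+t_ex_e).
\]
By (\ref{eq:pde}) this is affine in each $s_e$, and hence so are $\lambda$ and $\lambda t_e$. Thus $t_e=a_e/b_e$, where $a_e$ and $b_e$ are linearly independent affine functions of $s_e$. Such a pair is unique up to a common factor, so $\lambda$ is a constant multiple of $\prod_eb_e$. Multiply (\ref{eq:marg}) by $y_B$, for $B\subset F$, and sum over $y$. Writing $\partial'$ for $\partial$ in $G'$, we get the polynomial identities
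\begin{equation}\label{eq:high}
\sum_{\partial'\eta=B}\ \prod_{e\in\eta}s_e=c\sum_{\partial\eta=B}\ \prod_{e\in\eta}a_e\prod_{e\notin\eta}b_e,
\end{equation}
where $c\ne0$ does not depend on $B$. The right side is nonzero when $|B|=2$, so no site of $F$ is isolated in $G'$.

Take $B=\emptyset$. For $D\subset E$, let $\mathcal V(D)$ be the span of the polynomials obtained from (\ref{eq:high}) by fixing the variables outside $D$. In any graph, the traces on $D$ of the Eulerian sets form the orthogonal complement, modulo two, of the cuts contained in $D$. The space $\mathcal V(D)$ has one basis vector for each class of these traces modulo the Eulerian subsets of $D$. Hence
\[
\dim\mathcal V(D)=\frac{2^{|D|}}{\#\{\text{cuts contained in }D\}\cdot\#\{\text{Eulerian subsets of }D\}},
\]
and we may count in either graph.

Let $D$ be the set of edges of $G$ at one site. The denominator is $2$ for $D$ and $1$ for its proper subsets. So in $G'$ the set $D$ is either a cut or Eulerian, but not both, and no nonempty proper subset is either.

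By the right side of (\ref{eq:high}), $\mathcal V(D)$ is spanned by the products over $D$ with an even number of factors $a_e$, the other factors being $b_e$. Up to scalars, it contains no other nonzero product of affine functions of the single variables, since such a product would have terms of both parities. The left side gives the same description, with $(a_e,b_e)$ replaced by $(s_e,1)$ if $D$ is a cut of $G'$, and by $(1-s_e,1+s_e)$ if $D$ is Eulerian. Therefore, up to order and scalars, $\{a_e,b_e\}$ equals $\{s_e,1\}$ for all $e\in D$, or equals $\{1-s_e,1+s_e\}$ for all $e\in D$. Since $G$ is connected, the same alternative holds for all $e\in E$.

Suppose the second alternative holds. For $B=\emptyset$, the left side of (\ref{eq:high}) is proportional to the sum of $\prod_{e\in\eta}(1-s_e)\prod_{e\notin\eta}(1+s_e)$ over the cuts $\eta$ of $G'$. So the space of cuts of $G'$ is a translate of the space of Eulerian sets of $G$, and the two spaces are equal. Then $G$ is planar. This is impossible for a graph without triangles and with minimum degree at least four.

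So the first alternative holds. After rescaling, there is a set $K\subset E$ such that $(a_e,b_e)=(c_e,s_e)$ on $K$ and $(a_e,b_e)=(c_es_e,1)$ elsewhere. Comparing monomials in (\ref{eq:high}) shows that $K$ is Eulerian and that the two graphs have the same Eulerian sets. Whitney's theorem gives an isomorphism. By (\ref{eq:high}) with $|B|=2$, it preserves each pair of sites of $F$, so it fixes each site of $F$.

Comparing coefficients gives $\prod_{e\in\eta}c_e=1$ whenever $\partial\eta\subset F$. The ends of an edge $e$ are joined by two edge-disjoint paths $\eta_1,\eta_2$ avoiding $e$. The sets $\eta_1\cup\{e\}$, $\eta_2\cup\{e\}$ and $\eta_1\cup\eta_2$ are Eulerian, so $c_e^2=1$. Since $|s_e|,|t_e|<1$, the set $K$ is empty, and $J_e=c_eJ'_e$. The signs $c_e$ have product one along cycles and along paths between sites of $F$. Hence $c_{\{a,b\}}=\sigma_a\sigma_b$ with $\sigma=1$ on $F$, as required.

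\medskip\noindent{\bf Case (ii).} The graphs $G^+$ and $(G')^+$ have equally many edges, so $|\Lambda'|=N$. We consider configurations with spin $1$ at $o$. Besides $\partial^2\rho/\partial\theta_e^2=\rho$, equation (\ref{eq:pde}) gives $\partial^2\rho/\partial\theta_{oa}\partial\theta_{ob}=\partial\rho/\partial\theta_{ab}$ for each edge $\{a,b\}$ of $G'$. Solving these equations, we find
\[
\rho(\theta,x)=\sum_{x'}M(x,x')\,e^{H_\theta(x')}
\]
for a constant square matrix $M$ of size $2^N$.

Put $v_e=\exp(-2\phi(\theta)_e)$ and $v^x=\prod_{e:\,x_e=-1}v_e$. Then $\rho(\theta,x)=\lambda v^x$ with $\lambda>0$ independent of $x$, and $v$ ranges over an open set. The monomials $v^x$ are distinct, so $M$ is invertible. Thus $e^{H_\theta(x')}=\lambda g_{x'}(v)$, where the polynomials $g_{x'}$ form a basis of the span $R$ of the $v^x$.

We show that each $g_{x'}$ is a monomial. Let $f$ be an irreducible factor of one of them, and let $m_f(x')$ be its multiplicity in $g_{x'}$. If an integer vector $\ell$ is orthogonal to $T'$, then $\prod_{x'}g_{x'}^{\ell(x')}=1$. By unique factorization, $\ell$ is orthogonal to $m_f$. Hence $m_f\in T'$. By the support bound, the multiples of $f$ in $R$ form a space of dimension at least $2^{N-2}$.

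Suppose $f$ has two different monomials, and let $D$ be the set of its variables. Elements of $R$ are affine in each variable. So if $0\ne fg\in R$, then $g$ has no variable in $D$, and any monomial of $f$ times any monomial of $g$ is some $v^x$. In particular, $D$ contains a nonempty cut of $G^+$, and hence three edges which do not form a triangle. Fix one monomial of $f$. This prescribes $x_e$ on these three edges, and leaves at most $2^{N-3}$ possible monomials for $g$. This is a contradiction.

So $g_{x'}$ is a multiple of $v^{\pi(x')}$, for a bijection $\pi$ between the configurations. By (\ref{eq:marg}), the multiple is $1$ and $\pi$ preserves the spins in $F$. In particular, $\pi$ carries $\P_{J'}$ to $\P_J$. It remains to prove that $\pi$ only permutes the sites and flips spins.

For $a\in\Lambda$, put $\chi_a(x')=\pi(x')_a$, and regard it as an even function of all $N+1$ spins. From now on we drop the prime on $x'$. Under the uniform law, the $\chi_a$ are independent fair signs. Since $m_{v_e}\in T'$, each $\chi_a$ has degree at most two, and so does $\chi_a\chi_b$ when $a$ and $b$ are adjacent in $G$.

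We claim that each $\chi_a$ is, up to sign, a product of two spins. This holds for $a\in F$. Suppose that $\chi_a=\pm x_1x_2$, for some numbering of the sites, and let $b$ be adjacent to $a$. By the degree bounds and independence, every monomial of $\chi_b$ contains exactly one of $x_1,x_2$. Thus
\[
\chi_b=\tfrac12(x_1+x_2)\,\ell_++\tfrac12(x_1-x_2)\,\ell_-,
\]
where $\ell_+$ and $\ell_-$ are linear forms in the other spins. They take the values $\pm1$, so each is a single spin up to sign. If it is the same spin, $\chi_b$ has the claimed form.

Otherwise we may assume that $\ell_+=x_3$ and $\ell_-=x_4$. The cubic part of $2\chi_b\sum_{l=1}^4\alpha_lx_l$ is
\[
(\alpha_1+\alpha_2)x_1x_2x_3+(\alpha_2-\alpha_1)x_1x_2x_4+(\alpha_3+\alpha_4)x_1x_3x_4+(\alpha_4-\alpha_3)x_2x_3x_4,
\]
which vanishes only if $\alpha=0$. Let $g$ be even, with $g$ and $\chi_bg$ of degree at most two. Expanding $g$ in the spins other than $x_1,\dots,x_4$, we see that it depends on $x_1,\dots,x_4$ alone. This applies to $\chi_c$ for three neighbors $c$ of $b$. Together with $\chi_b$, we get four independent fair signs which are even functions of four spins. This is impossible, as they can take at most eight joint values. The claim follows because $G$ is connected.

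Write $\chi_a=\pm x_{e(a)}$. By independence, the $N$ pairs $e(a)$ contain no cycle, so they form a tree on the $N+1$ sites. If $a$ and $b$ are adjacent in $G$, then $e(a)$ meets $e(b)$. If neither end of some $e(a)$ were a leaf, removing $a$ would disconnect $G$. So the tree is a star. Its center is $o$, because $e(i)=\{o,i\}$ for $i\in F$. Hence $\pi$ has the required form. \qed

\section*{Proof of Theorem \ref{teo:exp}}

Put $\gamma=1/\log\Delta$, which is as small as we wish. We recall two classical results.

\medskip\noindent{\bf Mixing lemma} \citep{KS}. If $U$ and $V$ have $uN$ and $vN$ sites, the number of adjacent pairs in $U\times V$ differs from $\Delta Nuv$ by at most $\gamma\Delta N\sqrt{u(1-u)v(1-v)}$.

\medskip\noindent{\bf Local lemma} \citep{AS}. Suppose that each event $B_i$ is independent of the family of all other $B_j$ with $j\notin\Gamma(i)$. If $\P(B_i)\le w_i\prod_{j\in\Gamma(i)}(1-w_j)$ for some numbers $w_i\in[0,1)$, then no $B_i$ occurs with probability at least $\prod_i(1-w_i)$.

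\medskip
We identify sets of sites, including edges, with vectors modulo two. For $K\subset E$, let
\[
L_KU=\partial\big(K\cap\cut(U)\big)=\sum_{e\in K}\langle e,U\rangle\,e .
\]
This is a symmetric linear map, and $L_K\Lambda=\emptyset$. To \emph{toggle} an edge $e$ is to add it to $K$ or remove it from $K$. This adds $\langle e,U\rangle e$ to $L_KU$.

Fix $W\subset F$ with $k=\lceil100\log N\rceil$ sites. We will find $K$ such that
\begin{equation}\label{eq:goal}
|L_KU|>8\qquad\text{for every nonempty }U\subset\Lambda\setminus W.
\end{equation}

Let us first see that this suffices. Take $J_e=\mathrm i\pi/4$ on $K$ and $J_e=0$ elsewhere. Two configurations which agree on $W$ differ by flipping a set $U\subset\Lambda\setminus W$. Since $\exp(\mathrm i\pi x_e/2)=\mathrm ix_e$, the functions (\ref{eq:sums}) satisfy
\[
\sum_yZ_A(y)\overline{Z_{A'}(y)}=\sum_{U\subset\Lambda\setminus W}(-1)^{|A'\cap U|}\,\mathrm i^{|K\cap\cut(U)|}\sum_xx_A\,x_{A'}\,x_{L_KU}.
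\]
The last sum vanishes unless $A+A'=L_KU$. If $|A|,|A'|\le4$, then (\ref{eq:goal}) forces $U=\emptyset$ and $A=A'$. So the $Z_A$ are nonzero and orthogonal, and Proposition \ref{prop:one} applies. In $G^+$ we use the same $K$ and the set $W\cup\{o\}$.

Call $U$ \emph{balanced} if $N/4<|U|<3N/4$. By the mixing lemma, the fraction $q(U)=|\cut(U)|/|E|$ satisfies
\begin{equation}\label{eq:q}
0.37\le q(U)\le0.63\qquad\text{for balanced }U.
\end{equation}
We first choose a set of edges without reference to $W$.

\begin{lem}\label{lem:base}
There is $K_1\subset E$ such that $L=L_{K_1}$ has kernel $\{\emptyset,\Lambda\}$ and
\begin{equation}\label{eq:base}
|LU|\ge\min\{20|U|,\,N/300\}\qquad\text{whenever }|U|\le N/4.
\end{equation}
\end{lem}

\begin{proof}
Let $r(U)$ be the number of edges in a spanning forest of $\cut(U)$, and put $u=|U|/N$. We claim that
\begin{equation}\label{eq:rank}
r(U)\ge\begin{cases}|U|/(3\gamma^2)&\text{if }u\le\gamma^2,\\ 0.49N&\text{if }\gamma^2\le u\le0.01,\\ (1-3\gamma)N&\text{if }0.01\le u\le0.99.\end{cases}
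\end{equation}
Suppose that $U$ together with its neighbors has $wN$ sites. The mixing lemma, applied to $U$ and the remaining sites, gives $w\ge u/(u+\gamma^2)$. Choosing one cut edge at each outside neighbor gives $r(U)\ge(w-u)N$. This proves the first two bounds.

For the third, note that any two sets with more than $\gamma N$ sites are joined by an edge. Let $Y$ be a union of components of $(\Lambda,\cut(U))$ with $|Y\cap U|>\gamma N$. Then $Y$ misses at most $\gamma N$ sites outside $U$, and therefore at most $\gamma N$ sites of $U$. If every component had at most $\gamma N$ sites in $U$, we could choose $Y$ with $|Y\cap U|\le2\gamma N$, and get $|U|\le3\gamma N$, which is false. So a single component misses at most $2\gamma N$ sites. This proves (\ref{eq:rank}).

Let $K$ be a uniformly random subset of $E$. Then $L_KU$ is uniform on a subspace of dimension $r(U)$, so $r(U)$ of its coordinates are independent fair bits. Let $B_U$ be the event $|L_KU|\le r(U)/100$. The binary entropy is below $0.09$ at $0.01$ and below $0.82$ at $1/4$. Hence $\P(B_U)\le2^{-0.9r(U)}$. The probability that some $B_U$ with $\gamma^2\le u\le1/4$ occurs is at most
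\[
2^{0.09N-0.44N}+2^{0.82N-0.9(1-3\gamma)N}\le2^{-\gamma N}.
\]
The expected number of $U\in\ker L_K$ with $0.01\le u\le0.99$ is at most $2^{3\gamma N}$. So this number exceeds $2^{4\gamma N}$ with probability at most $2^{-\gamma N}$.

For the small sets we use the local lemma. Call $U$ a cluster if $0<u\le\gamma^2$ and $U$ is connected by steps of length at most two in $G$. A site lies in at most $(e\Delta^2)^m$ clusters of size $m$. With $w_U=\Delta^{-4|U|}$, the sum of $w_U$ over the clusters containing a given site is at most $3/\Delta^2$. The event $B_U$ is independent of the family of events $B_{U'}$ for which $U'$ avoids $U$ and its neighbors. For a cluster $U$, (\ref{eq:rank}) gives
\[
\P(B_U)\le2^{-0.3|U|\log^2\Delta}\le w_U\exp\big(-6(\Delta+1)|U|/\Delta^2\big).
\]
So, with probability at least $\exp(-6N/\Delta^2)$, the event $B_U$ fails for all clusters. This exceeds $2\cdot2^{-\gamma N}$.

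Fix $K$ avoiding all the unwanted events above. A set with $u\le\gamma^2$ is a union of clusters at mutual distance at least three, whose images under $L_K$ are disjoint. Therefore
\[
|L_KU|\ge22|U|\ \text{ if }u\le\gamma^2,\qquad|L_KU|\ge0.0049N\ \text{ if }\gamma^2\le u\le1/4,
\]
and $\dim\ker L_K\le5\gamma N$. In particular, (\ref{eq:base}) holds after toggling any matching of at most $5\gamma N$ edges.

We build such a matching one edge at a time. Suppose that the kernel of the current map $L$ contains a set $U\ne\emptyset,\Lambda$. By (\ref{eq:base}), $U$ is balanced. At most $20\gamma|E|$ edges meet the current matching, so by (\ref{eq:q}) some $e\in\cut(U)$ is disjoint from it. Toggle $e$. A set $V$ in the new kernel satisfies $LV=\langle e,V\rangle e$. Taking the inner product with $U$ gives $\langle e,V\rangle=0$. So the new kernel is contained in the old one and does not contain $U$. The process stops after at most $5\gamma N$ steps.
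\end{proof}

We now adapt $K_1$ to $W$. Let $e_1,\dots,e_k$ be independent uniform edges, and let $\zeta_1,\dots,\zeta_k$ be independent fair bits. Obtain $K$ from $K_1$ by toggling $e_l$ whenever $\zeta_l=1$.

The edges $e_l$ are disjoint with probability at least $1-2k^2/N$. In that case (\ref{eq:base}) gives $|L_KU|\ge\min\{18|U|,N/300-2k\}>8$ for $0<|U|\le N/4$. Passing to complements, (\ref{eq:goal}) holds for all sets which are not balanced.

Fix $w_0\in W$. The image of $L$ consists of the sets of even size. For such a set $Y$, let $L^{-1}Y$ be the preimage which does not contain $w_0$. Fix a set $A$ of even size at most $8$, and for $I\subset\{1,\dots,k\}$ put
\[
U_I=L^{-1}\Big(A+\sum_{l\in I}e_l\Big).
\]
Suppose that $L_KU=A$ for a balanced set $U$ disjoint from $W$. Let $I$ consist of the $l$ such that $\zeta_l=1$ and $e_l\in\cut(U)$. Then $U=U_I$. The set $U_I$ depends only on the $e_l$ with $l\in I$. By (\ref{eq:q}), the probability that all this happens for a given $I$ is at most
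\begin{equation}\label{eq:I}
\P(U_I\cap W=\emptyset)\;2^{-|I|}\,(0.815)^{k-|I|}.
\end{equation}

The indicator of $U_I\cap W=\emptyset$ is the average of $(-1)^{\langle B,U_I\rangle}$ over the $2^{k-1}$ sets $B\subset W$ of even size. By the symmetry of $L$, we have $\langle B,U_I\rangle=\langle L^{-1}B,A+\sum_{l\in I}e_l\rangle$. Thus
\[
\big|\E(-1)^{\langle B,U_I\rangle}\big|=|1-2q(L^{-1}B)|^{|I|},
\]
which is at most $(0.26)^{|I|}$ when $L^{-1}B$ is balanced.

Every other $B$ equals $LV$ for some $V$ with $|V|\le N/4$ and $LV\subset W$. By (\ref{eq:base}), all such $V$ have at most $k/20$ sites, and consequently they form a linear space. A linear space of dimension $m$ contains a vector with at least $m$ nonzero coordinates. So there are at most $2^{k/20}$ such $V$, and
\[
\P(U_I\cap W=\emptyset)\le2^{1-0.95k}+(0.26)^{|I|}.
\]

Summing (\ref{eq:I}) over $I$ gives at most
\[
2^{1-0.95k}(1.315)^k+(0.945)^k\le3\,(0.945)^k\le3N^{-8.1}.
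\]
There are at most $N^8$ sets $A$. Hence (\ref{eq:goal}) fails with probability at most $2k^2/N+3N^{-0.1}<1$. \qed

\section*{Proof of Theorem \ref{teo:conn}}

A set of sites is dominating if every site outside it has a neighbor in it. We use the following theorem of \citet{CH}.

\medskip\noindent{\bf Disjoint dominating sets.} There is an absolute constant $c>0$ such that every $\kappa$-connected graph on $N$ sites contains at least $c\kappa/\log^2N$ disjoint connected dominating sets.

\medskip
Let $W=\{1,\dots,k\}$ be any set of sites with $2\le k\le5\log N$. Since $C_0$ is large, $G$ has $k^2$ disjoint connected dominating sets, and at most $k$ of them meet $W$. Adding sites to a connected dominating set preserves both properties. So there is a partition
\begin{equation}\label{eq:blocks}
\Lambda\setminus W=\bigcup_{i,j\in W,\ i\ne j}D_{ij}
\end{equation}
into connected dominating sets, which we call blocks. In $G^+$ we add $o$ to one block, and the proof below is unchanged.

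We also need a lemma of linear algebra.

\begin{lem}\label{lem:peel}
Let $\omega_1,\dots,\omega_h$ be injective real functions on a finite set $\Omega$. For $U\subset\{1,\dots,h\}$, let $Q_U$ be a subspace of $\R^\Omega$, and put $z_U=\exp(\sum_{a\in U}\lambda_a\omega_a)$. Suppose that $\sum_U\dim Q_U\le m$, and that every nonzero element of every $Q_U$ is nonzero at $m$ points or more. Then, for almost every $\lambda\in\R^h$, the sum of the spaces $z_UQ_U$ is direct.
\end{lem}

\begin{proof}
We use induction on $h$, the case $h=0$ being trivial. By analyticity, it is enough to find one $\lambda$. Put
\[
V_0=\sum_{U\not\ni h}z_UQ_U,\qquad V_1=\sum_{U\ni h}z_{U\setminus\{h\}}Q_U,\qquad m_1=\sum_{U\ni h}\dim Q_U.
\]
For almost every $(\lambda_1,\dots,\lambda_{h-1})$, both sums are direct. Moreover, no nonzero element of $V_0$ is supported in a set $B$ of $m_1$ points. This is clear if $m_1=m$, since then $V_0=0$. Otherwise it follows from the induction hypothesis on each set $\Omega\setminus B$, with $m-m_1$ in place of $m$.

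By elimination, $V_1$ has a basis $f_1,\dots,f_{m_1}$ such that the points $y_l$ maximizing $\omega_h$ on the support of $f_l$ are distinct. As $\lambda_h\to\infty$, a suitable multiple of $e^{\lambda_h\omega_h}f_l$ tends to the indicator of $y_l$. These indicators are linearly independent modulo $V_0$. So the sum $V_0+e^{\lambda_h\omega_h}V_1$ is direct for large $\lambda_h$.
\end{proof}

Choose $W\subset F$ with $k=\lceil\log|\A|\rceil+3d+1\le5\log N$ sites, and take the partition (\ref{eq:blocks}). Let $\Omega=\{y\in\{-1,1\}^W:y_1=1\}$. For $y\in\Omega$ and $U\subset\Lambda\setminus W$, define a configuration $x^{y,U}$ as follows: put $y$ on $W$, put $y_i$ on each block $D_{ij}$, and then flip the spins in $U$.

Let $\mathcal P$ be the span of the $x_A$, $A\in\A$. For $P\in\mathcal P$, put $P_U(y)=P(x^{y,U})$. This is a polynomial of degree at most $d$ in $y$. Since $P$ is even, it vanishes only if all the $P_U$ vanish on $\Omega$.

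\medskip\noindent{\bf The potential.} Choose a spanning tree of each set $D_{ij}\cup\{i\}$, and label the edges of these trees by distinct powers of two. Let $u(U)$ be the sum of the labels of the tree edges in $\cut(U)$. The function $u$ is injective, additive over the blocks, and positive for $U\ne\emptyset$. Give each tree edge the weight $\beta/2$ times its label.

Next, let $a$ lie in a block whose first index is $j$. For each $i\ne j$, choose a neighbor $b\in D_{ij}$ of $a$, and add $-2^{i-1}\lambda_a$ to the weight of $\{a,b\}$. The edges not mentioned so far have weight zero. With $s_a=1-2\cdot\one_U(a)$, this term contributes to $H_J(x^{y,U})$ the amount
\[
2^i\lambda_ay_iy_j\big(-\tfrac12+\one_U(a)+s_a\one_U(b)\big).
\]
The first part does not depend on $U$. The second part, summed over $i$, is $\one_U(a)\lambda_a\omega_a(y)$, where $\omega_a(y)=\sum_{i\ne j}2^iy_iy_j$ is injective on $\Omega$. The third part vanishes unless $U$ meets $D_{ij}$, and it depends on $y$ only through $y_iy_j$.

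Let $\mathcal C_U$ be the space of functions of the products $y_iy_j$ for which $D_{ij}$ meets $U$. We have shown that, up to a positive factor which does not depend on $P$,
\begin{equation}\label{eq:low}
\sum_{x:\,x(W)=y}P(x)e^{H_J(x)}\ \propto\ \sum_Ue^{-\beta u(U)}z_U(y)\,g_U(y)\,P_U(y).
\end{equation}
Here $z_U$ is as in Lemma \ref{lem:peel}, and $g_U\in\mathcal C_U$ is positive and does not depend on $\beta$.

\medskip\noindent{\bf The leading terms.} For $P\ne0$, let $U(P)$ minimize $u$ among the sets $U$ with $P_U\ne0$. We claim that $U(P)$ meets at most $d$ blocks. Otherwise, let $U_1,\dots,U_t$ be its nonempty intersections with the blocks, with $t>d$. For fixed $y$, the value of $P$ after flipping $\bigcup_{l\in I}U_l$ is a polynomial of degree at most $d$ in the indicators of $l\in I$. So its alternating sum over $I\subset\{1,\dots,t\}$ is zero. By minimality, all terms vanish except possibly $P_{U(P)}(y)$. Then this term vanishes too, a contradiction.

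By elimination, $\mathcal P$ has a basis with the following property: for each $U$, the functions $P_U$ of the basis elements with $U(P)=U$ are linearly independent. Let $Q_U$ be spanned by the products of these functions with elements of $\mathcal C_U$. The spaces $Q_U$ do not depend on $\lambda$. By the claim,
\[
\sum_U\dim Q_U\le2^d|\A|\le2^{k-1-2d}.
\]

If $Q_U\ne0$, then $\mathcal C_U$ is defined by at most $d$ products $y_iy_j$. Fixing their values divides $\Omega$ into cubes of dimension at least $k-1-d$. On each cube, an element of $Q_U$ is a polynomial of degree at most $d$. By the support bound, a nonzero element of $Q_U$ is nonzero at $2^{k-1-2d}$ points or more.

Lemma \ref{lem:peel} now gives $\lambda$ such that the sum of the spaces $z_UQ_U$ is direct. For a basis element $P$ with $U(P)=U$, the right side of (\ref{eq:low}), multiplied by $e^{\beta u(U)}$, tends to $z_Ug_UP_U$ as $\beta\to\infty$. These limits are linearly independent. So the sums (\ref{eq:low}) are linearly independent for large $\beta$, and Proposition \ref{prop:one} applies. \qed

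\section*{Proof of Theorem \ref{teo:converse}}

Choose $W\supset F$ with $k=\lfloor\log|E|\rfloor$ sites, and let $\Omega$ and the blocks be as above. Let $E_0$ be the set of edges not contained in $W$. We claim that, for almost every $\theta\in\R^E$, the functions
\begin{equation}\label{eq:span}
1\quad\text{and}\quad y\mapsto\E_\theta[X_e\mid X(W)=y],\quad e\in E_0,
\end{equation}
span $\R^\Omega$. By analyticity, it is enough to find one such $\theta$.

For each $i\in W$, let $D_i$ be a block $D_{ij}$ meeting the fewest edges. Together, the sets $D_i$ meet at most $2|E|/(k-1)$ edges, and $W$ meets at most $kN$ edges. Since $|E|\ge\frac12C_0N\log^4N$, the set $\Lambda_0$ of the remaining sites contains at least $|E|/2\ge2^{k-1}$ edges. Choose a set $E_1$ of exactly $2^{k-1}$ of them.

For $a\in\Lambda_0$ and $i\in W$, choose a neighbor $b(a,i)\in D_i$ of $a$. Give the edge $\{a,b(a,i)\}$ the weight $-\beta/2$ if $i=1$, and $2^{i-1}\lambda_a$ if $i\ge2$. Give the weight $\beta'$ to the edges of a spanning tree of each $D_i\cup\{i\}$, and the weight zero to all other edges.

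Condition on $X(W)=y$ and let $\beta'\to\infty$. In the limit, the spins of $D_i$ equal $y_i$. The set $U$ of positive spins in $\Lambda_0$ has probability proportional to $e^{-\beta|U|}z_U(y)\nu_U(y)$. Here $\omega_a(y)=\sum_{i\ge2}2^iy_i$, and $\nu_U(y)>0$ is the probability of the corresponding configuration on $\Lambda$ before reweighting. For $e=\{a,a'\}\in E_1$, the function
\[
\tfrac14\big(1+x_ax_{b(a,1)}+x_{a'}x_{b(a',1)}+x_ax_{a'}\big)
\]
becomes the indicator of $e\subset U$. Its conditional expectation, multiplied by $e^{2\beta}$, tends to $z_e\nu_e/\nu_\emptyset$ as $\beta\to\infty$.

Apply Lemma \ref{lem:peel} with $m=2^{k-1}$, taking $Q_e$ spanned by $\nu_e/\nu_\emptyset$ for $e\in E_1$ and all other $Q_U$ equal to zero. For suitable $\lambda$, the limits form a basis of $\R^\Omega$. Taking first $\beta$ and then $\beta'$ large proves the claim.

The derivative of $\ln\P_\theta(X(W)=y)$ with respect to $\theta_e$ is $\E_\theta[X_e\mid X(W)=y]-\E_\theta[X_e]$. So, at almost every $\theta$, the map from the weights on $E_0$ to the law of $X(W)$ is a submersion into the space of positive symmetric laws. The same then holds for the law of $X(F)$. The implicit function theorem gives (i).

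For (ii), take $S=\Lambda$ and start from the zero potential. Choose $\theta$ as above, so small that the restriction holds near it. Near $\theta$, the maps from the potentials on each of the two graphs to the observed law are submersions. Their images contain a common open set $O\ne\emptyset$. Given a test, let $O_0$ and $O_1$ be the sets of laws in $O$ under which its answer converges in probability to $J(i,j)=0$ and to $J(i,j)\ne0$, respectively. These are disjoint Borel sets, so $O\setminus O_0$ or $O\setminus O_1$ has positive measure. Its preimage under the corresponding submersion has positive measure, and the test is not consistent there. \qed

\end{document}
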